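\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\dmin}{\Delta_{\min}}

\title{Why Does TI-UCB Work?\\ A Short Regret Proof for Time-Increasing Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing online among large language models (LLMs) that are still being finetuned is a bandit problem whose arms improve with use and then level off. Xia et al.\ designed the TI-UCB algorithm for this problem and stated a logarithmic regret bound. Their argument cuts the horizon at the converging points, bounds false alarms and detection delays, and recurses over the changes.

In this paper, we give a short proof with no stages, no delay analysis and no recursion. It rests on the running minimum of each arm's index. The printed statement cannot be proved word for word, because its arm weights and its dependence on the confidence parameter are incorrect. We prove the bound with these two factors corrected, with a smaller constant and without the window-size term. We also make explicit the conditions on the threshold and the gap that the statement leaves open. Counterexamples show that none of these amendments can be dropped.
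\end{abstract}

\section{Introduction}

A service that relies on LLMs often has several candidate models, and a candidate improves each time it is selected and finetuned. Xia et al.~\cite{xia} model this as a bandit in which the mean reward of an arm grows linearly with its pulls and then stays constant. Their algorithm TI-UCB fits a line to the rewards of each arm, adds a confidence bonus, and discards old data when a detector fires. Their main theorem bounds the regret by $O(K\ln T/\dmin^2)$ for $K$ arms, horizon $T$ and minimum gap $\dmin$.

The difficulty is that a line fitted across the converging point overshoots the final reward. The proof in~\cite{xia} handles this by arguing that the detector fires promptly. That argument needs a lower bound on the slopes, which is absent from the theorem, and it leads to a recursion conditioned on successive detections.

We show that it does not matter whether the detector ever fires. The second-largest index of TI-UCB never increases. So if an arm is pulled while a better arm waits, its index has been high throughout its history. Its early rewards then cannot have been far below its final reward, and this limits the overshoot.

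Our contributions are as follows.
\begin{itemize}
\item We prove the regret bound from Hoeffding's inequality and three elementary deterministic lemmas, using no result of~\cite{xia}. The constant drops from $4096$ to $2916$, the window-size term disappears, and the slopes may be arbitrarily small.
\item We show that the inequality printed in~\cite{xia} is false in general, so what we prove is a corrected statement. It gives the printed inequality under an explicit condition, stated in Section~\ref{sec:bound}.
\item From the same lemmas we obtain logarithmic regret for every fixed instance with a unique best final reward, even when the reward curves cross or jump.
\end{itemize}

\section{Related Work}

Two lines of work are relevant. We know of no proof of the TI-UCB bound other than the argument in~\cite{xia}, and of no earlier correction.

\subsection{Online Model Selection}
Li et al.~\cite{cash}, Cella et al.~\cite{cella} and Metelli et al.~\cite{metelli} treat model selection as a rested bandit with improving arms, a setting studied earlier by Heidari et al.~\cite{heidari}. The worst-case regret is linear for concave curves~\cite{fiandri24} and of order $T^{4/5}$, up to logarithms, for linear ones~\cite{amichay}. Our example in Appendix~\ref{app:gap} uses a slowly improving arm in the spirit of those lower bounds. Fiandri et al.~\cite{fiandri25} charge each pull of a suboptimal arm the difference between the best arm's last mean and that arm's first mean. Our inequality~\eqref{eq:account} is the same accounting for a general comparator.

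\subsection{Non-Stationary Bandits}
The proof in~\cite{xia} combines the UCB counting argument of Auer et al.~\cite{auer} with a recursion over detections like that of Cao et al.~\cite{cao}. We instead use one good event on a table of rewards drawn in advance, as in~\cite[Chapter~7]{ls}. That an index policy is governed by the running minima of its indices is a classical idea from Gittins index theory~\cite{mandelbaum,weber}, and Lemma~\ref{lem:second} is a form of it. Li et al.~\cite{lfh} use it to analyze greedy selection with stationary rewards, and Wang et al.~\cite{wyz} build a running minimum into a UCB algorithm. The step we add is Lemma~\ref{lem:min}, in which the running minimum controls the bias of a line fitted across a change.

\section{Problem Formulation}

\subsection{Online Model Selection}
In each round $t=1,\dots,T$ an agent selects one of $K$ models, or arms, where $K,T\ge2$. It observes a score for the selected arm $A_t$ and finetunes it. The other arms do not change. Let $n_i(t)$ be the number of pulls of arm $i$ in rounds $1,\dots,t$.

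\subsection{Time-Increasing Bandits}
The $s$-th pull of arm $i$ pays $X_{i,s}\in[0,1]$. These rewards are independent, with means
\[
\mu_{i,s}=a_is+b_i\le c_i\quad(s\le\nu_i),\qquad \mu_{i,s}=c_i\quad(s>\nu_i).
\]
Here $a_i,b_i\ge0$, the integer $\nu_i\ge 0$ is the converging point, and the formula also defines $\mu_{i,0}$. The trend is \emph{continuous} if $\mu_{i,s}=\min\{a_is+b_i,c_i\}$ for all $s$, which is the case treated in the detection analysis of~\cite{xia}. Otherwise it has a \emph{jump}. We write
\[
\mu_i(t)=\mu_{i,n_i(t)},\qquad \cmax=\max_i c_i,\qquad D_i=\sum_{s=1}^{\nu_i}(c_i-\mu_{i,s}).
\]

Given a comparator sequence of arms $i_1^*,\dots,i_T^*$, let $n_i^*(T)$ count the occurrences of $i$ in it. As in~\cite{xia}, the regret and the minimum gap are
\[
R(T)=\sum_{i=1}^K\sum_{s=1}^{n_i^*(T)}\mu_{i,s}-\sum_{i=1}^K\sum_{s=1}^{n_i(T)}\mu_{i,s},
\qquad
\dmin=\min_{t\le T,\ i\ne i_t^*}\{\mu_{i_t^*}(t)-\mu_i(t)\}.
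\]
The comparator is described in~\cite{xia} both as optimal and as greedy. We allow \emph{any} comparator, even one that depends on the run, provided that its gap is positive. It may be the reward-maximizing sequence or the run of a greedy oracle. It may also be the arm with the largest $\mu_i(t)$, in which case positivity says only that this arm is unique in each round.

\section{Proposed Analysis}

Section~\ref{sec:alg} recalls the algorithm and states the two probabilistic facts we need. Section~\ref{sec:bound} gives the regret bound.

\subsection{TI-UCB Algorithm}\label{sec:alg}
The parameters are a confidence level $\delta$, a window size $\omega\ge2$ and a threshold $\gamma$. Put $\ell=\ln(1/\delta)$. Unless stated otherwise, we assume
\begin{equation}\label{eq:param}
0<\delta\le 1/T,\qquad \gamma\ge19\sqrt{\ell/\omega}.
\end{equation}
The theorem in~\cite{xia} does not specify $\gamma$. At confidence level $\delta$, Appendix~A.2 of that paper chooses $\gamma=2\bigl(14+\frac{12}{\omega-1}\bigr)\sqrt{2\ln(2/\delta)/\omega}$. This value satisfies~\eqref{eq:param}, and so does half of it.

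\subsubsection{Increase Prediction}
After $n\ge1$ pulls, an arm holds a \emph{record} $I$, an interval of pull numbers ending at $n$. Until the first reset, $I=[1,n]$. For a sequence $x$, let $P_I(x)$ be the value at $n+1$ of the least squares line through $(s,x_s)_{s\in I}$. If $|I|=1$, let $P_I(x)=x_n$. The index of arm $i$ is
\[
U_i(0)=\infty,\qquad U_i(n)=P_I(X_i)+16\sqrt{2\ell/|I|}.
\]
In each round TI-UCB pulls an arm of largest index, breaking ties arbitrarily. Records and indices depend only on the arm's own rewards. They are therefore defined for all $n\le T$, whether or not the agent makes that many pulls.

\begin{proposition}\label{prop:conc}
With probability at least $1-2K/T$, for every arm $i$ and every $1\le n\le T$, the record $I$ after $n$ pulls satisfies
\[
P_I(\mu_i)+18\sqrt{\ell/|I|}\ \le\ U_i(n)\ \le\ P_I(\mu_i)+27\sqrt{\ell/|I|},
\]
where $\mu_i$ denotes the sequence $(\mu_{i,s})_s$. See Appendix~\ref{app:conc} for the proof.
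\end{proposition}

\subsubsection{Change Detection}
When pull $n$ leaves at least $2\omega$ samples in the record, TI-UCB fits one line on $[n-2\omega+1,n-\omega]$ and another on $[n-\omega+1,n]$. If their values at $n+1$ differ by more than $\gamma/2$, the arm is \emph{reset}. Its counter returns to one, that is, its record becomes $\{n\}$.

\begin{proposition}\label{prop:reset}
With probability at least $1-K/T$, every arm $i$ is reset at most once in its first $T$ pulls, and only at a pull $\tau_i>\nu_i$. See Appendix~\ref{app:reset} for the proof.
\end{proposition}

The proposition does not assert that a reset occurs. We set $\tau_i=\infty$ if there is none.

\subsection{Regret Upper Bound of TI-UCB}\label{sec:bound}
Theorem~1 of~\cite{xia} states that for $\delta\le1/T$ and a positive constant $L<\ln T$,
\begin{equation}\label{eq:printed}
\E[R(T)]\le\sum_{i:\,n_i(T)\ge n_i^*(T)}c_i\,\frac{4096\ln T}{\dmin^2}+K\Bigl(\frac{2\pi^2}{3}+\omega+2+2L\Bigr)+2 .
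\end{equation}
The right side depends on the run, so we read it in expectation. Section~\ref{sec:counter} shows that the weight $c_i$ and the factor $\ln T$ both need correction. The corrected bound is the following.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:param} and continuous trends. For every comparator with $\dmin>0$ almost surely, TI-UCB satisfies
\[
\E[R(T)]\le\E\Biggl[\,\sum_{i:\,n_i(T)>n_i^*(T)}(\cmax-\mu_{i,1})\,\frac{2916\ln(1/\delta)}{\dmin^2}\Biggr]+4K .
\]
\end{theorem}

In particular,~\eqref{eq:printed} holds with $\cmax$ in place of $c_i$ and $\ln(1/\delta)$ in place of $\ln T$. It holds exactly as printed whenever $(\cmax-\mu_{i,1})\ln(1/\delta)\le1.4\,c_i\ln T$ for all $i$. One such case is $\delta=1/T$ with every mean at least $\cmax/2$.

\paragraph{Remark.}
The proof, in Appendix~\ref{app:regret}, has three steps. First, an index is at least the arm's next mean. Second, when an arm is pulled, all of its past indices are at least the present index of any other arm. Third, if the first $n$ indices of an arm all exceed its next mean by $g$, then $n\le2916\,\ell/g^2$. These steps replace the stage decomposition, the two UCB analyses, the delay bound and the recursion of~\cite{xia}. They also avoid the condition $a_i\omega>\gamma$ used in its Appendix~A.2.

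\medskip
The same lemmas cover jumps when the gap does not depend on the order of the pulls.

\begin{theorem}\label{thm:jump}
Assume~\eqref{eq:param}, allow jumps, and let the comparator always play arm $j$. Put $\theta=c_j$ if $D_j\le324\ln(1/\delta)$, and $\theta=\mu_{j,1}$ otherwise. If $\theta>c_i$ for all $i\ne j$, then
\[
\E[R(T)]\le\sum_{i\ne j}(c_j-\mu_{i,1})\,\frac{2916\ln(1/\delta)}{(\theta-c_i)^2}+4K .
\]
\end{theorem}

Note that $\theta-c_i\ge\min_{s,h\ge1}(\mu_{j,s}-\mu_{i,h})$. This is the kind of gap used in the proof of Lemma~3 of~\cite{xia}, which compares two arms at unrelated times. No sequence earns more than $Tc_j$, so changing the comparator adds at most $D_j$ to the bound. Hence with $\delta=1/T$, every fixed instance with a unique largest $c_j$ has regret $O(\ln T)$ against every comparator.

\section{Counterexamples}\label{sec:counter}

Our statements differ from~\eqref{eq:printed} in the weights and the logarithm. They also spell out conditions on the threshold, the gap and jumps. We now check these five points in turn.

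\begin{proposition}\label{prop:counter}
The following hold for two arms and large $T$, with $\delta=1/T$ except in (b).
\begin{enumerate}
\item[(a)] \textbf{Weights.} For every $C>0$ there is a fixed instance on which~\eqref{eq:printed} fails for all $\omega\le C\ln T$ and all $\gamma>0$. Its trends are continuous, and every mean of arm~1 exceeds every mean of arm~2.
\item[(b)] \textbf{Logarithm.} On the same instance, $\delta=e^{-T}$ gives regret $\Omega(T)$.
\item[(c)] \textbf{Threshold.} For fixed $\omega$ and $0<\gamma<4/\omega$, there is a stationary instance with gap $1/4$ and expected regret $\Omega(T)$.
\item[(d)] \textbf{Gap.} For $T$ a fourth power, there are continuous trends such that any two means of different arms are at least $T^{-1/4}/16$ apart, yet the regret against both the greedy oracle and the optimal sequence is $\Omega(T)$.
\item[(e)] \textbf{Jumps.} There are trends with jumps for which the comparator $i_t^*=1$ has $\dmin\ge0.15$ surely, yet the expected regret is $\Omega(T)$.
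\end{enumerate}
See Appendix~\ref{app:counter} for the proof.
\end{proposition}

Parts (a) and (b) do not depend on how the optimal arm or the gap is interpreted. Part (d) shows that the gap must be measured, with its sign, against the sequence that defines the regret. If it were measured against whichever arm is currently best, the bound would be $O(\sqrt T\ln T)$ there for fixed $\omega$. Part (e) explains why jumps are treated in Theorem~\ref{thm:jump} and not in Theorem~\ref{thm:main}.

\section{Conclusion}

We have given a short proof of the logarithmic regret bound of TI-UCB, in a corrected form, and have shown why the corrections are needed. The proof asks only that the detector raise no false alarm. The bias caused by a missed change is kept small by the selection rule itself.

\begin{thebibliography}{99}
\bibitem{amichay} O.~Amichay and Y.~Mansour. 2025. Rising rested MAB with linear drift. arXiv:2501.04403.
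\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47, 235--256.
\bibitem{cao} Y.~Cao, Z.~Wen, B.~Kveton, and Y.~Xie. 2019. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. In \emph{AISTATS}, 418--427.
\bibitem{cella} L.~Cella, M.~Pontil, and C.~Gentile. 2021. Best model identification: A rested bandit formulation. In \emph{ICML}, 1362--1372.
\bibitem{fiandri24} M.~Fiandri, A.~M.~Metelli, and F.~Trov\`o. 2024. Rising rested bandits: Lower bounds and efficient algorithms. arXiv:2411.14446.
\bibitem{fiandri25} M.~Fiandri, A.~M.~Metelli, and F.~Trov\`o. 2025. Thompson sampling-like algorithms for stochastic rising bandits. arXiv:2505.12092.
\bibitem{heidari} H.~Heidari, M.~Kearns, and A.~Roth. 2016. Tight policy regret bounds for improving and decaying bandits. In \emph{IJCAI}, 1562--1570.
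\bibitem{hoeffding} W.~Hoeffding. 1963. Probability inequalities for sums of bounded random variables. \emph{J.~Amer.\ Statist.\ Assoc.} 58, 13--30.
\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari. 2020. \emph{Bandit Algorithms}. Cambridge University Press.
\bibitem{cash} Y.~Li, J.~Jiang, J.~Gao, Y.~Shao, C.~Zhang, and B.~Cui. 2020. Efficient automatic CASH via rising bandits. In \emph{AAAI}, 4763--4771.
\bibitem{lfh} Z.~Li, W.~Fan, and L.~J.~Hong. 2023. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.
\bibitem{mandelbaum} A.~Mandelbaum. 1986. Discrete multi-armed bandits and multi-parameter processes. \emph{Probab.\ Theory Related Fields} 71, 129--147.
\bibitem{metelli} A.~M.~Metelli, F.~Trov\`o, M.~Pirola, and M.~Restelli. 2022. Stochastic rising bandits. In \emph{ICML}, 15421--15457.
\bibitem{wyz} K.~Wang, Y.~Ye, and H.~Zhong. 2026. Toward the optimal regret-instability trade-off in multi-armed bandits. arXiv:2608.17841.
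\bibitem{weber} R.~Weber. 1992. On the Gittins index for multiarmed bandits. \emph{Ann.\ Appl.\ Probab.} 2, 1024--1033.
\bibitem{xia} Y.~Xia, F.~Kong, T.~Yu, L.~Guo, R.~A.~Rossi, S.~Kim, and S.~Li. 2024. Which LLM to play? Convergence-aware online model selection with time-increasing bandits. In \emph{The ACM Web Conference}. arXiv:2403.07213.
\end{thebibliography}

\section*{Appendix}
Appendix~\ref{app:prob} proves the two probabilistic facts, Appendix~\ref{app:regret} the regret bounds, and Appendix~\ref{app:counter} the counterexamples. The regret proof does not use Appendix~\ref{app:counter}.

\appendix
\section{Theoretical Analysis}\label{app:prob}

We use Hoeffding's inequality~\cite{hoeffding}: for independent $X_s\in[0,1]$, real weights $v_s$ and $x>0$,
\[
\mathbb P\Bigl(\Bigl|\sum_s v_s(X_s-\E X_s)\Bigr|>x\Bigr)\le2\exp\Bigl(-2x^2\Big/\sum_s v_s^2\Bigr).
\]
Fit a least squares line to values $x_s$ at $m\ge2$ consecutive integers with center $\bar s$. Its value at $\bar s+d$ is $\sum_s v_sx_s$, where
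\begin{equation}\label{eq:weights}
v_s=\frac1m+\frac{12d(s-\bar s)}{m(m^2-1)},\qquad \sum_s v_s^2=\frac1m\Bigl(1+\frac{12d^2}{m^2-1}\Bigr).
\end{equation}
The fit reproduces affine sequences exactly.

\subsection{Proof for Concentration Inequality}\label{app:conc}
\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Fix an arm and an interval $I\subseteq[1,T]$ of length $m$. By~\eqref{eq:weights} with $d=(m+1)/2$, the squared weights of $P_I$ sum to $\frac1m(1+3\frac{m+1}{m-1})\le10/m$. The bound $10/m$ also holds for $m=1$. So $|P_I(X_i)-P_I(\mu_i)|\le4\sqrt{\ell/m}$ except with probability $2e^{-3.2\ell}\le2/T^3$. Take a union bound over the at most $KT^2$ pairs $(i,I)$, and use $22<16\sqrt2<23$.
\end{proof}

\subsection{Proof for Change Detection}\label{app:reset}
\begin{proof}[Proof of Proposition~\ref{prop:reset}]
Fix an arm and $2\omega$ consecutive pulls on which its means are affine. The difference of the two fitted values then has mean zero. By~\eqref{eq:weights} with $d=(3\omega+1)/2$ and $d=(\omega+1)/2$, its squared weights sum to
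\[
\frac1\omega\Bigl(32+\frac{24\omega+36}{\omega^2-1}\Bigr)\le\frac{60}{\omega}.
\]
It thus exceeds $\gamma/2$ in absolute value with probability at most $2e^{-\gamma^2\omega/120}\le2/T^3$. There are at most $KT$ such blocks, so with probability at least $1-K/T$ none of them causes a reset. In that case the first reset of arm $i$ has $\tau_i>\nu_i$. All later records have constant means, so there is no second reset.
\end{proof}

\section{Proof for Regret Bound}\label{app:regret}

Let $G$ be the event on which the conclusions of Propositions~\ref{prop:conc} and~\ref{prop:reset} hold, so that $\mathbb P(G^c)\le3K/T$.

Number a record $I$ of length $m\ge2$ as $1,\dots,m$. By~\eqref{eq:weights}, the weights of $P_I$ are
\[
w_s=\frac{6s-2m-4}{m(m-1)}\ge-\frac2m,\qquad \sum_s w_s=1 .
\]
This gives the upper bound in
\begin{equation}\label{eq:bias}
\frac1m\sum_{s\in I}\mu_{i,s}\ \le\ P_I(\mu_i)\ \le\ c_i+\frac2m\sum_{s\in I}(c_i-\mu_{i,s}).
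\end{equation}
The lower bound holds because a line fitted to nondecreasing data has nonnegative slope. Both bounds are trivial for $m=1$.

\begin{lemma}[Optimism]\label{lem:opt}
On $G$, an arm with a continuous trend has $U_i(n)\ge\mu_{i,n+1}$ for all $n\le T$.
\end{lemma}
\begin{proof}
With at most one sample in the record, the index exceeds $1$. Otherwise, in the numbering above, the means are values of a concave function $f$ on the real line. Let $\lambda$ be the affine function that agrees with $f$ at $x_0=(m+2)/3$ and at $m+1$. Both $w_s$ and $f(s)-\lambda(s)$ are nonpositive for $s\le x_0$ and nonnegative for $x_0\le s\le m$. Hence
\[
U_i(n)\ge\sum_s w_sf(s)\ge\sum_s w_s\lambda(s)=\lambda(m+1)=\mu_{i,n+1}.\qedhere
\]
\end{proof}

\begin{lemma}[Past indices]\label{lem:second}
Suppose that arm $i$ is pulled in round $t$ after $n$ earlier pulls. Then each of $U_i(0),\dots,U_i(n)$ is at least the index in round $t$ of every other arm.
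\end{lemma}
\begin{proof}
Let $S_t$ be the second-largest index in round $t$, counted with multiplicity. The $K-1$ arms that are not pulled keep their indices, which are at most $S_t$. So $S_{t+1}\le S_t$. Each $U_i(s)$ with $s\le n$ was the largest index in some round $t'\le t$, and therefore $U_i(s)\ge S_{t'}\ge S_t$.
\end{proof}

\begin{lemma}[Running minimum]\label{lem:min}
Allow jumps, and let $0<g\le1$ and $1\le n\le T$. On $G$, if $U_i(s)\ge\mu_{i,n+1}+g$ for all $s\le n$, then $n\le2916\,\ell/g^2$.
\end{lemma}
\begin{proof}
Drop the subscript $i$ and put $M=27^2\ell/g^2$. We must show $n\le4M$. By Proposition~\ref{prop:conc}, the record $I$ after each of the first $n$ pulls satisfies
\begin{equation}\label{eq:high}
\mu_{n+1}+g-P_I(\mu)\le g\sqrt{M/|I|}.
\end{equation}
Let $k=\min\{n,\tau-1\}\ge1$. If $k<n$, the last record is $[\tau,n]$ and its means all equal $c=\mu_{n+1}$. Then~\eqref{eq:high} gives $n-k\le M$. It remains to show $k\le3M$.

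For $s\le k$ the record is $[1,s]$. If also $s<\nu$, then $P_{[1,s]}(\mu)\le\mu_{s+1}$, with equality for $s\ge2$. So if $k<\nu$, then~\eqref{eq:high} gives $k\le M$. Assume now that $k\ge\nu$, so that $\mu_{n+1}=c$. We claim
\begin{equation}\label{eq:deficit}
D\le gM/2+2 .
\end{equation}
This is trivial for $\nu\le2$. Otherwise let $h=\lfloor(\nu-1)/2\rfloor\ge1$ and $y=c-\mu_{h+1}\in[0,1]$. The first $\nu$ means lie on a nondecreasing line and $h+1\le(\nu+1)/2$, so their average is at least $\mu_{h+1}$. Thus $D\le\nu y\le2hy+2$. Applying~\eqref{eq:high} to $[1,h]$ gives $4yg\le(y+g)^2\le g^2M/h$. So $hy\le gM/4$, which proves~\eqref{eq:deficit}.

Since $gM\ge729\ln2>20$, we get $D\le0.6\,gM$. By~\eqref{eq:bias}, $P_{[1,k]}(\mu)\le c+1.2\,gM/k$. Applying~\eqref{eq:high} to $[1,k]$ now yields
\[
1\le1.2\,M/k+\sqrt{M/k}.
\]
For $k\ge3M$ the right side is at most $0.4+1/\sqrt3<1$. Hence $k<3M$.
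\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cancel the terms common to the two sums in $R(T)$. Equally many terms remain in each sum. Those of the comparator are at most $\cmax$, and those of the agent on arm $i$ are at least $\mu_{i,1}$. Therefore
\begin{equation}\label{eq:account}
R(T)\le\sum_{i:\,n_i(T)>n_i^*(T)}(\cmax-\mu_{i,1})\bigl(n_i(T)-n_i^*(T)\bigr).
\end{equation}
Work on $G$, and suppose that $A_t=i\ne i_t^*$ after $n$ earlier pulls of $i$. By Lemma~\ref{lem:opt} and monotonicity of the means, the index of $i_t^*$ in round $t$ is at least
\[
\mu_{i_t^*}(t)\ge\mu_i(t)+\dmin=\mu_{i,n+1}+\dmin .
\]
By Lemma~\ref{lem:second}, the same lower bound holds for $U_i(0),\dots,U_i(n)$. By Lemma~\ref{lem:min}, $n\le2916\,\ell/\dmin^2$. Distinct such rounds have distinct values of $n$, so
\[
n_i(T)-n_i^*(T)\le\#\{t:A_t=i\ne i_t^*\}\le2916\,\ell/\dmin^2+1 .
\]
Insert this in~\eqref{eq:account}. The terms $+1$ contribute at most $K$. Since $R(T)\le T$, the event $G^c$ contributes at most $3K$ to the expectation.
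\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Only the optimism step changes. By~\eqref{eq:bias}, a record of arm $j$ of length $m$ has
\[
P_I(\mu_j)\ge\mu_{j,1}\qquad\text{and}\qquad P_I(\mu_j)\ge c_j-\min\{1,D_j/m\}\ge c_j-\sqrt{D_j/m}.
\]
As $324=18^2$, Proposition~\ref{prop:conc} shows that on $G$ every index of arm $j$ is at least $\theta$. For $i\ne j$, Lemmas~\ref{lem:second} and~\ref{lem:min} with $g=\theta-c_i$ give $n_i(T)\le2916\,\ell/(\theta-c_i)^2+1$. Conclude by~\eqref{eq:account} as before, noting that $\cmax=c_j$.
\end{proof}

\section{Proof for Counterexamples}\label{app:counter}

We prove Proposition~\ref{prop:counter}. Call an arm \emph{noiseless} if $X_{i,s}=\mu_{i,s}$ for all $s$. Its index is $P_I(\mu_i)+\sqrt{512\ell/|I|}$, and the conclusions of Proposition~\ref{prop:reset} and Lemma~\ref{lem:opt} hold for it surely, for every $\gamma>0$.

\subsection{Weights and Logarithm}
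Let $\varepsilon=\min\{1,25/C\}$, and take noiseless arms with
\[
\mu_{2,s}=\varepsilon\min\{s,10\}/1000,\qquad \mu_{1,s}=\mu_{2,s}+0.91\varepsilon .
\]
Every mean of arm~1 exceeds every mean of arm~2 by at least $0.9\varepsilon$. So optimal and greedy play both use only arm~1, $\dmin\ge0.9\varepsilon$, and $R(T)\ge0.9\varepsilon\,n_2(T)$. We claim that for large $T$,
\[
n_2(T)\ge\min\{128\ell/\varepsilon^2,\ T/20\}.
\]
Suppose that $n_2(T)<T/20$. Arm~1 is reset at most once, so it is pulled in some round with a record of length $m\ge T/5$. By~\eqref{eq:bias}, its prediction is at most $0.94\varepsilon$ and that of arm~2 is nonnegative. Comparing the indices in that round gives
\[
\sqrt{512\ell/n_2(T)}\le\varepsilon+\sqrt{512\ell/m}\le2\max\bigl\{\varepsilon,\sqrt{512\ell/m}\bigr\},
\]
which proves the claim.

For $\delta=1/T$ and large $T$, we get $R(T)\ge115\ln T/\varepsilon$. Only arm~2 appears in the sum in~\eqref{eq:printed}, and $c_2=0.01\varepsilon$. So the right side of~\eqref{eq:printed} is at most
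\[
51\ln T/\varepsilon+4\ln T+2\omega+20\le105\ln T/\varepsilon+20 .
\]
This proves (a). For $\delta=e^{-T}$ the claim gives $R(T)\ge0.045\,\varepsilon T$, which proves (b).

\subsection{Threshold}
Let arm~1 always pay $3/4$, and let arm~2 be Bernoulli with mean $1/2$. The newest sample enters the test statistic with a weight of absolute value $4/\omega>\gamma$. So each test on arm~2 fires with conditional probability at least $1/2$. The probability that some record of arm~2 is longer than $4\ln T$ is therefore at most $T\,2^{2\omega-4\ln T}=o(1)$. Outside this event its index is always at least $-2+\sqrt{128}>9$. Arm~1 is never reset, and its index is below $9$ once it has $8\ln T$ pulls. The expected regret is thus $(1/4-o(1))T$, which proves (c).

\subsection{Gap}\label{app:gap}
Let $T=q^4$, and take noiseless arms with
\[
\mu_{1,s}=\min\Bigl\{\frac14+\frac{2s+1}{16q},\ \frac34\Bigr\},\qquad \mu_{2,s}=\min\Bigl\{\frac s8,\ \frac12\Bigr\}.
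\]
The means of arm~1 below $3/4$ are odd multiples of $1/(16q)$, and the means of arm~2 are even multiples. This gives the stated separation.

The index of arm~2 is always at least $1/2$. This follows from Lemma~\ref{lem:opt} once it has three pulls, and from the size of the bonus before then. On the other hand,
\[
U_1(q)=\mu_{1,q+1}+\sqrt{2048\ln q/q}\longrightarrow 3/8 .
\]
So for large $q$, arm~1 is pulled at most $q$ times and the agent earns at most $T/2$. The greedy oracle always plays arm~1 and earns at least $\frac34(T-4q)$. The optimal sequence earns no less, which proves (d).

\subsection{Jumps}
First run TI-UCB on noiseless arms with constant means $1/2$ and $1/4$. Put $\nu_2=\lfloor2048\ell\rfloor+1$ and $u=U_2(\nu_2)\in(0.7,0.75)$. Let $t_0$ be the round in which arm~2 is pulled for the $(\nu_2+1)$-th time. Until then its index exceeds $0.7$, so arm~1 has at most $12800\ell+1$ pulls and $t_0=O(\ln T)$. Put $\nu_1=n_1(t_0)-1$.

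Now let the means jump to $c_1=0.9$ and $c_2=0.75$ after $\nu_1$ and $\nu_2$ pulls. All rewards remain deterministic except $X_{1,\nu_1+1}$, which is $1/2$ with probability $1/5$ and $1$ otherwise. Arm~1 jumps before arm~2 in every run, so $\dmin\ge0.15$ and $R(T)\ge0.15\,n_2(T)$.

If $X_{1,\nu_1+1}=1/2$, the choices agree with the first run through round $t_0$, when the index of arm~1 is at most $u$. Let $n>\nu_2$. If arm~2 has been reset, then $U_2(n)>3/4>u$. If not, the lower bound in~\eqref{eq:bias} and $\sqrt{\nu_2/n}\ge\nu_2/n$ give
\[
U_2(n)\ge\frac{\nu_2}{n}\,u+\Bigl(1-\frac{\nu_2}{n}\Bigr)\frac34>u .
\]
So arm~1 is never pulled again. Hence $\E[R(T)]\ge0.03\,(T-t_0)$, which proves (e).

\end{document}
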